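\documentclass[12pt]{article}
\usepackage[a4paper,total={6.5in,9.5in}]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\A}{\mathcal A}
\newcommand{\J}{\mathcal J}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\tr}{\operatorname{tr}}

\title{\bf Running cost of Dirichlet process slice samplers\\ from an arbitrary start}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An iteration of the slice sampler for a Dirichlet process mixture is known to
instantiate $O_{\mathbb P}(\log n)$ components beyond the current number of clusters.
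The cost of a run therefore depends on how many clusters the chain visits. We bound
this number for every mixture kernel, dataset and initialization, with a fixed
concentration parameter. Averaged over $T$ iterations, its expectation is
$O(r+\log n+\sqrt{nD_0\log^3n/T})$. Here $r$ is the largest numerical rank of a matrix
of allocation probabilities, and $D_0$ is the relative entropy of the initial law with
respect to the posterior. The bound holds however slowly the chain mixes. For
univariate Normal mixtures with known variance, a base measure with finite variance and
any data of magnitude $O(\sqrt{\log n})$, the expected average cost per iteration is
$O(n\log n)$ from every start once $T\ge n^2\log^2n$. For kernels bounded above and away
from zero, in any dimension, the expected average number of clusters is
$O(\sqrt{n\log n})$ once $T\ge n\log^3n$, and the exponent $1/2$ is optimal. The cluster
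bounds also hold for the posterior itself and for the random-scan marginal Gibbs sampler.
\end{abstract}

\section{Introduction}

Dirichlet process (DP) mixtures (Ferguson, 1973; Lo, 1984) are used for density
estimation, clustering and regression when the number of latent groups is unknown.
Their posteriors are usually explored by Markov chain Monte Carlo. Marginal samplers
reallocate one observation at a time (Neal, 2000). Slice samplers keep the random
measure, select finitely many of its atoms through auxiliary variables, and reallocate
all observations together (Walker, 2007; Kalli et al., 2011; Ge et al., 2015). In both
cases the work in an iteration depends on the state of the chain.

Franzolini and Gaffi (2026) showed that, from any partition of $n$ observations into $H$
clusters, the slice sampler instantiates $H+O_{\mathbb P}(\log n)$ components. Mena et al.\
(2026) give a related bound for a different augmentation. An iteration thus takes
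$O_{\mathbb P}(nH+n\log n)$ likelihood evaluations. This can be anything from nearly linear
to quadratic in $n$, according to the values of $H$ that the chain visits.

One could try to control $H$ by bounding it under the posterior and then proving that the
chain mixes. On the first step, Miller and Harrison (2014) and Yang et al.\ (2019) show
that the posterior favors additional clusters. Ascolani (2026) proves logarithmic growth
for data drawn from a finite location mixture, with a compact parameter space and a large
enough concentration parameter. On the second step, Petrone et al.\ (1999) prove uniform
ergodicity for a class of Gibbs samplers, and Ascolani et al.\ (2025) study the slow,
diffusive behavior of mixture samplers. For general kernels this route is closed. We give
examples in which the posterior concentrates on one cluster while the sampler keeps $n$
clusters for an arbitrarily long time.

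Here we bound the number of clusters directly along the run. The bound involves the number
of mixture components that the data can tell apart, which we call the \emph{resolution}.
We show that clusters in excess of the resolution plus about $\alpha\log n$, where $\alpha$ is
the concentration parameter, force the chain to lose relative entropy with respect to the
posterior. Only a finite amount is available, so the excess cannot persist. The argument
needs conditionally independent observations, but no regularity of the kernel and no model
for the data.

The result is a counterpart, for Markov chains, of the sparsity of the nonparametric maximum
likelihood estimator (Lindsay, 1983; Polyanskiy and Wu, 2020). The use of entropy decay to
study chains that have not mixed follows Balasubramanian et al.\ (2022) and Liu et al.\ (2024).
Our task is to relate that decay to the number of clusters. We do so through a randomly
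perturbed likelihood maximization, in the spirit of Papandreou and Yuille (2011). Its analysis
uses the lack-of-memory argument of Dyer et al.\ (1986) for linear programs with random costs.

\section{Preliminaries on Dirichlet process mixtures and slice samplers}

\begin{definition}[DP mixture]\label{def:model}
Let $n\ge2$, $\alpha>0$, and let $P_0$ be a non-atomic probability measure on a standard Borel
space $\Theta$. Let $G\sim\mathrm{DP}(\alpha,P_0)$ and let $z_1,\dots,z_n$ be i.i.d.\ from $G$.
The data $Y=(y_1,\dots,y_n)$ have likelihood $\prod_ik_i(z_i)$, for measurable functions
$k_i:\Theta\to[0,\infty)$. We assume that $m(b)=\int\prod_{i\in b}k_i\,dP_0$ is finite for all
$b\subseteq[n]$ and positive when $|b|=1$.
\end{definition}

Usually $k_i(\phi)=k(y_i\mid\phi)$, but covariates are allowed. The data are fixed throughout.
The posterior of the partition $\rho$ induced by ties among the $z_i$ is
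\[
\Pi(\rho)\propto\prod_{b\in\rho}\alpha\,(|b|-1)!\,m(b).
\]
We consider only partitions with $\Pi(\rho)>0$, and write $H$ for the number of blocks. For a
law $\nu$ on such partitions, $D(\nu)=\sum_\rho\nu(\rho)\log\{\nu(\rho)/\Pi(\rho)\}$.

We study the sampler of Ge et al.\ (2015), which is Algorithm 2 of Franzolini and Gaffi (2026).
With unnormalized weights, one iteration from $\rho$ is as follows.
\begin{enumerate}
\item Each block $b$ receives a component with weight drawn from $\mathrm{Gamma}(|b|,1)$ and atom
drawn from $\prod_{i\in b}k_i\,dP_0/m(b)$. Unoccupied components form a Poisson process with
intensity $\alpha w^{-1}e^{-w}\,dw\,P_0(d\phi)$. All these draws are independent. Write
$\mu=\sum_aw_a\delta_{\phi_a}$ for the resulting measure, $c_i$ for the component of observation
$i$, and $n_a=\#\{i:c_i=a\}$.
\item Draw $u_i\sim\mathrm{Uniform}(0,w_{c_i})$ independently.
\item Independently for each $i$, choose a new component $a$ with probability proportional to
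$k_i(\phi_a)\one(u_i<w_a)$. Return the induced partition.
\end{enumerate}
Dividing the weights and slice variables by $\mu(\Theta)$ gives the usual Dirichlet and
stick-breaking form. There, unoccupied components are generated until the remaining mass is
below $\min_iu_i$. If $K$ is the total number of components instantiated, step 3 takes at most
$nK$ likelihood evaluations. By Franzolini and Gaffi (2026, Corollary 3.4),
\begin{equation}\label{eq:FG}
\E[K-H\mid\rho]\le C_\alpha\log n\qquad\text{for every }\rho .
\end{equation}
Here and below $C_\alpha$ denotes a constant that depends only on $\alpha$.

Let $\mathsf P$ be the transition kernel on partitions, and let $\E_\nu$ denote expectation over
one iteration with $\rho\sim\nu$. If $\rho\sim\Pi$, the multivariate Mecke formula shows that the
law of $(\mu,c,u)$ is proportional to
\begin{equation}\label{eq:joint}
\mathbb G(d\mu)\prod_{i=1}^nk_i(\phi_{c_i})\one(0<u_i<w_{c_i})\,du_i ,
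\end{equation}
where $\mathbb G$ is the law of the gamma process with shape measure $\alpha P_0$. So at
stationarity, given $(\mu,u)$, the old allocations are independent and have the law in step 3.
In particular $\mathsf P$ is reversible, and
$\langle f,\mathsf Pf\rangle_\Pi=\E_\Pi[\E_\Pi(f\mid\mu,u)^2]\ge0$.

For $f=\nu/\Pi$ and a $\sigma$-field $\mathcal G$, put
$\Ent(f\mid\mathcal G)=\E_\Pi[f\log\{f/\E_\Pi(f\mid\mathcal G)\}]$. The chain rule and the data
processing inequality give
\begin{equation}\label{eq:J}
\J(\nu):=\Ent(f\mid\mu,u)\le D(\nu)-D(\nu\mathsf P).
\end{equation}

It remains to define the quantity that will bound $H$. Fix a tolerance $\delta\in(0,1/8]$ and set
\[
\ell=\log\frac{n+\alpha}{\delta},\qquad\tau=\frac{\delta^4}{6\ell}.
\]

\begin{definition}[Resolution]\label{def:res}
The \emph{allocation matrix} of a finite mixture $\sum_a\pi_a\delta_{\phi_a}$ has entries
\[
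p_{ia}=\frac{\pi_ak_i(\phi_a)}{\sum_b\pi_bk_i(\phi_b)},\qquad i\in[n],
\]
with $0/0=0$. The \emph{resolution} $r_\delta$ is the largest number of singular values above
$\sqrt\tau$ that this matrix can have, over all finite mixtures whose weights sum to one and are
each at least $e^{-3\ell}$.
\end{definition}

If $R$ is the allocation matrix, then $|Rx|^2$ is the curvature of the log-likelihood along the
reweighting $\pi_a\mapsto\pi_a(1+tx_a)$ at $t=0$. The resolution therefore counts the directions of
reweighting that the data can detect. It is at most the dimension of the linear span of
$k_1,\dots,k_n$. It can be far smaller, since $\tau$ is only of order $1/\log n$.

\section{Bounds on the number of clusters along the run}

We begin with an inequality for one iteration. All proofs are in Appendix~\ref{app}. Define
\[
H^\star_\delta=(1+\delta)\,r_\delta+\alpha(\ell+\log2\ell)+4,\qquad
\Lambda_\delta=\frac{192\,(n+\alpha)\,\ell^3}{\delta}.
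\]

\begin{proposition}[Excess clusters dissipate entropy]\label{prop:one}
For every model in Definition~\ref{def:model} and every law $\nu$ of the current partition,
\[
(1-3\delta)\,\E_\nu[H]\le H^\star_\delta+\sqrt{\Lambda_\delta\,\J(\nu)}.
\]
\end{proposition}

The idea is as follows. When there are more clusters than the data can resolve, mass can be moved
among them at little cost in likelihood. The DP prior favors such moves when they empty clusters.
This imbalance can be detected from the allocations, and that forces $\J(\nu)$ to be positive.
Summing over iterations gives the main result.

\begin{theorem}[Number of clusters from an arbitrary start]\label{thm:main}
Consider any model in Definition~\ref{def:model}. Let $H_t$ be the number of clusters after $t$
iterations of the slice sampler with initial law $\nu_0$, and let $D_0=D(\nu_0)$.
\begin{enumerate}
\item[(a)] For every $T\ge1$,
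\[
\frac{1-3\delta}{T}\sum_{t=0}^{T-1}\E[H_t]\le H^\star_\delta+\sqrt{\frac{\Lambda_\delta D_0}{T}}.
\]
\item[(b)] If the start is a fixed partition $\rho_0$, so that $D_0=-\log\Pi(\rho_0)$, then for every
$t\ge4(D_0+2)^2$,
\[
(1-3\delta)\,\E[H_t]\le H^\star_\delta+(D_0+\log t)\sqrt{\frac{30\Lambda_\delta}{t}}.
\]
\end{enumerate}
\end{theorem}

The base measure and the starting point enter only through $D_0$. For every starting partition,
\begin{equation}\label{eq:D0}
D_0\le n\log\frac{n+\alpha}{\min(1,\alpha)}+\sum_{i=1}^n\int\log\frac{\sup k_i}{k_i(\phi)}\,P_0(d\phi).
\end{equation}
Indeed, each partition has prior probability at least $\{\min(1,\alpha)/(n+\alpha)\}^n$, and by Jensen's
inequality $\sum_{i\in b}\int\log k_i\,dP_0\le\log m(b)\le\sum_{i\in b}\log\sup k_i$.

Taking $\delta=1/8$ and adding \eqref{eq:FG} gives a cost bound that no longer refers to the states
visited.

\begin{corollary}[Running cost]\label{cor:cost}
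The expected number of likelihood evaluations in the allocation steps of the first $T$ iterations is
at most
\[
C_\alpha\,n\Bigl\{T\,(r_{1/8}+\log n)+\sqrt{T\,nD_0\log^3n}\Bigr\}.
\]
\end{corollary}

The one-step inequality also applies beyond the slice sampler. Recall that the random-scan marginal
Gibbs sampler picks $i$ uniformly and resamples $\rho$ from $\Pi$ given its restriction $\rho_{-i}$ to
$[n]\setminus\{i\}$.

\begin{corollary}[The posterior and other samplers]\label{cor:other}
The posterior satisfies $(1-3\delta)\E[H\mid Y]\le H^\star_\delta$. Theorem~\ref{thm:main}(a) remains true
if $\Pi$-invariant moves, such as split--merge moves, are inserted between iterations. It also holds for
the random-scan marginal Gibbs sampler, with the average taken over its first $nT$ states.
\end{corollary}

The next proposition explains the form of the theorem. Its parts show, in order, that the leading
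constants are optimal, that a polynomially long transient is unavoidable, that the theorem applies to
chains that mix arbitrarily slowly, and that the posterior number of clusters cannot replace the
resolution.

\begin{proposition}[Tightness]\label{prop:tight}
Fix $\alpha>0$.
\begin{enumerate}
\item[(a)] For $1\le q\le n/2$ there is a model with $r_\delta\le q$ for all $\delta$ and
$\E[H\mid Y]\ge q+(1-o(1))\,\alpha\log n$.
\item[(b)] Let $k_i\equiv1$, so that $r_\delta=1$. For each integer $h\le n$ there is a start from which, with
probability at least $1/2$, $H_t\ge h$ for all $t\le n/\{2h(h+\alpha)\}$.
\item[(c)] For all $n$ and $T$ there are a model with $r_\delta\le3$ and a start with $D_0\le C_\alpha n\log n$
such that, at every $t\le T$, the law of the chain is at total variation distance at least $4/(9+\alpha)$ from $\Pi$.
\item[(d)] For all large $n$ and all $T$ there is a model with $\E[H\mid Y]\le2$ in which the singleton start has
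$D_0\le C_\alpha n\log n$ and, with probability at least $1/2$, $H_t=n$ for all $t\le T$.
\end{enumerate}
\end{proposition}

\section{Explicit rates for mixture models}

To apply Theorem~\ref{thm:main} one needs a bound on the resolution, which is a question about approximating
the kernel. Write $k(\phi)=(k_1(\phi),\dots,k_n(\phi))$, and define the widths
\[
\Delta_m=\inf_{U}\ \sup_{\phi\in\Theta}\ n^{-1/2}\operatorname{dist}(k(\phi),U),
\]
where $U$ ranges over subspaces of Euclidean $\mathbb R^n$ of dimension at most $m$.

\begin{proposition}[Bounds on the resolution]\label{prop:res}
\leavevmode
\begin{enumerate}
\item[(a)] Let $k_i(\phi)=\mathcal N(y_i\mid\phi,\sigma^2)$ on $\mathbb R$. If $J$ intervals of length
$\sigma\sqrt{\log n}$ cover the data, then $r_\delta\le76J\ell$.
\item[(b)] If $k_i\ge1$ for all $i$, then $r_\delta\le m+\Delta_m\sqrt{n/\tau}$ for every $m$.
\end{enumerate}
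\end{proposition}

Multiplying a function $k_i$ by a constant changes nothing, so (b) covers all kernels bounded away from zero.
Let $K_t$ be the number of components instantiated from the partition at time $t$. We first treat the model
used as the working example by Franzolini and Gaffi (2026).

\begin{corollary}[Normal mixtures]\label{cor:normal}
Let $k_i(\phi)=\mathcal N(y_i\mid\phi,\sigma^2I_d)$. Suppose that $P_0$ has a finite second moment if $d=1$, and
is a centered isotropic Normal if $d\ge2$. For every dataset with $\max_i|y_i|\le A\sqrt{\log n}$ and every
starting partition,
\[
\frac1T\sum_{t<T}\E[K_t]\le C\Bigl(\log^dn+\frac{n\log^2n}{\sqrt T}\Bigr)\quad\text{for all }T\ge1,
\]
and $\E[K_t]\le C\log^dn$ for all $t\ge n^3\log^3n$. The constant depends only on $\alpha,\sigma,d,A$ and $P_0$.
\end{corollary}

For a suitable $A$, a sample from any sub-Gaussian distribution meets the condition on the data with probability
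tending to one. Rougher kernels give polynomial rates.

\begin{corollary}[Bounded and smooth kernels]\label{cor:smooth}
Let $\beta\ge0$. Suppose that $1\le k_i\le\kappa$ and $\Delta_m\le\kappa m^{-\beta}$ for all $m\ge1$. For every
starting partition,
\[
\frac1T\sum_{t<T}\E[K_t]\le C_{\alpha,\kappa}\Bigl((n\log n)^{1/(2\beta+2)}+\frac{n\log^2n}{\sqrt T}\Bigr).
\]
Conversely, for large $n$ there is such a model with $\kappa=3$ and
$\E[H\mid Y]\ge c_{\alpha,\beta}\,(n/\log n)^{1/(2\beta+2)}$, where $c_{\alpha,\beta}>0$.
\end{corollary}

For $\beta=0$ the width condition is automatic, so neither smoothness nor finite dimension is needed. If the data
lie in $[0,1]^d$ and $k(y\mid\phi)$ has uniformly bounded $y$-derivatives up to order $s$, piecewise Taylor
approximation gives $\beta=s/d$. Table~\ref{tab} collects the consequences.

\begin{table}[ht]
\centering\small
\begin{tabular}{llll}
\toprule
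Kernel & Clusters & Cost per iteration & Sufficient $T$\\
\midrule
Normal, $d=1$ & $O(\log n)$ & $O(n\log n)$ & $n^2\log^2n$\\
Normal, $d\ge2$ & $O(\log^dn)$ & $O(n\log^dn)$ & $n^2$\\
Bounded, widths $m^{-\beta}$ & $O\bigl((n\log n)^{1/(2\beta+2)}\bigr)$ &
$O\bigl(n(n\log n)^{1/(2\beta+2)}\bigr)$ & $n^{2-1/(\beta+1)}\log^4n$\\
Bounded & $O(\sqrt{n\log n})$ & $O(n^{3/2}\sqrt{\log n})$ & $n\log^3n$\\
\bottomrule
\end{tabular}
\caption{Expected averages over $T$ iterations from any start, under the assumptions of
Corollaries~\ref{cor:normal} and~\ref{cor:smooth}. Cost is counted in likelihood evaluations, and ``bounded''
means $1\le k_i\le\kappa$.}\label{tab}
\end{table}

\section{Conclusion}

The number of clusters visited by the DP slice sampler is controlled by the resolution of the data, whether or not
the chain has mixed. With the overhead bound of Franzolini and Gaffi (2026), this gives cost guarantees that can be
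checked from the model and the data before the run. They concern the cost of the iterations and do not assert
convergence to the posterior.

The length of the transient is not settled. For univariate Normal mixtures we need $n^2\log^2n$ iterations to reach a
logarithmic average. Proposition~\ref{prop:tight}(b) shows only that order $n/\log^2n$ iterations can be needed, for a
constant kernel. Our proof also uses a fixed $\alpha$ and the concavity of the log-likelihood in the weights, so it does
not cover DP-based models with non-product likelihoods, such as stochastic block models. Pitman--Yor and hierarchical
mixtures are natural next cases.

\section*{References}
\begingroup\small\parindent0pt\parskip3pt

Ascolani, F. (2026). Posterior concentration and adaptation of the mixing measure in Dirichlet process mixtures. arXiv:2606.29109.

Ascolani, F., Manildo, P., and Zanella, G. (2025). A fast non-reversible sampler for Bayesian mixture models. arXiv:2510.03226.

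Balasubramanian, K., Chewi, S., Erdogdu, M. A., Salim, A., and Zhang, S. (2022). Towards a theory of non-log-concave sampling: first-order stationarity guarantees for Langevin Monte Carlo. \emph{COLT}.

Boucheron, S., Lugosi, G., and Massart, P. (2013). \emph{Concentration Inequalities}. Oxford University Press.

Diaconis, P., Khare, K., and Saloff-Coste, L. (2008). Gibbs sampling, exponential families and orthogonal polynomials. \emph{Statist. Sci.}, 23:151--178.

Dyer, M. E., Frieze, A. M., and McDiarmid, C. J. H. (1986). On linear programs with random costs. \emph{Math. Programming}, 35:3--16.

Ferguson, T. S. (1973). A Bayesian analysis of some nonparametric problems. \emph{Ann. Statist.}, 1:209--230.

Franzolini, B. and Gaffi, F. (2026). Complexity bounds for Dirichlet process slice samplers. arXiv:2602.00878.

Ge, H., Chen, Y., Wan, M., and Ghahramani, Z. (2015). Distributed inference for Dirichlet process mixture models. \emph{ICML}.

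Kalli, M., Griffin, J. E., and Walker, S. G. (2011). Slice sampling mixture models. \emph{Stat. Comput.}, 21:93--105.

Lindsay, B. G. (1983). The geometry of mixture likelihoods: a general theory. \emph{Ann. Statist.}, 11:86--94.

Liu, K., Mohanty, S., Raghavendra, P., Rajaraman, A., and Wu, D. X. (2024). Locally stationary distributions: a framework for analyzing slow-mixing Markov chains. \emph{FOCS}.

Lo, A. Y. (1984). On a class of Bayesian nonparametric estimates: I. Density estimates. \emph{Ann. Statist.}, 12:351--357.

Mena, R. H., Merkatas, C., Nicoleris, T., and Rodr\'iguez, C. E. (2026). Species sampling priors through exact augmentation. arXiv:2611.13323.

Miller, J. W. and Harrison, M. T. (2014). Inconsistency of Pitman--Yor process mixtures for the number of components. \emph{J. Mach. Learn. Res.}, 15:3333--3370.

Neal, R. M. (2000). Markov chain sampling methods for Dirichlet process mixture models. \emph{J. Comput. Graph. Statist.}, 9:249--265.

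Papandreou, G. and Yuille, A. L. (2011). Perturb-and-MAP random fields: using discrete optimization to learn and sample from energy models. \emph{ICCV}.

Petrone, S., Roberts, G. O., and Rosenthal, J. S. (1999). A note on convergence rates of Gibbs sampling for nonparametric mixtures. \emph{Far East J. Theor. Stat.}, 3.

Polyanskiy, Y. and Wu, Y. (2020). Self-regularizing property of nonparametric maximum likelihood estimator in mixture models. arXiv:2008.08244.

Walker, S. G. (2007). Sampling the Dirichlet mixture model with slices. \emph{Comm. Statist. Simulation Comput.}, 36:45--54.

Yang, C.-Y., Xia, E., Ho, N., and Jordan, M. I. (2019). Posterior distribution for the number of clusters in Dirichlet process mixture models. arXiv:1905.09959.

\endgroup

\appendix
\section{Proofs}\label{app}

\subsection{Proof of Proposition~\ref{prop:one}}

Fix $h\in[1,n]$, to be chosen at the end, and set
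\[
B=\frac{n+\alpha}{h},\qquad\epsilon=\frac{\delta}{2\ell},\qquad L=\log\frac B\epsilon,\qquad
\theta=\frac{\delta}{24\ell^3B}.
\]
Since $1\le B\le n+\alpha$ and $\ell\ge\log16$,
\begin{equation}\label{eq:L}
\log(1/\epsilon)\le L\le\ell+\log2\ell\le2\ell-1 .
\end{equation}
Call a component \emph{active} if $\epsilon<w_a<B$. Let $\A$ be the finite set of active components, $N=|\A|$, and
$I=\{i:c_i\in\A\}$. For $i\in I$ and $a\in\A$ put
\[
k_{ia}=k_i(\phi_a),\qquad p_{ia}=\frac{w_ak_{ia}}{\sum_{b\in\A}w_bk_{ib}},\qquad\bar n_a=\sum_{i\in I}p_{ia}.
\]
The denominators are positive because $k_i(\phi_{c_i})>0$ almost surely. Let $R=(p_{ia})_{i\in I,a\in\A}$, and let
$r^\circ$ be the number of eigenvalues of $R^\top R$ above $\tau$. Given $(\mu,c,u)$, draw independent exponential
variables $\xi_a$ with rates $w_a$, for $a\in\A$. They are used only in the proof.

We need two lemmas. The first shows that entropy is lost whenever the residuals $\bar n_a-n_a$ can be predicted from
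$(\mu,\xi,I)$. The second constructs a predictor.

\begin{lemma}\label{lem:test}
Let $X\in[-L,1]^{\A}$ be a function of $(\mu,\xi,I)$, and let $\Xi=\sum_{a\in\A}X_a(\bar n_a-n_a)$. Then
$\E_\nu[\Xi]\le\J(\nu)/\theta+\delta\,\E_\nu[H]$.
\end{lemma}

\begin{proof}
The weights are almost surely distinct. Put $g_{aa}=0$ and, for active $a,b$ with $w_a<w_b$,
\[
x_{ab}=\theta(X_a-X_b)\frac{w_b}{w_a},\qquad g_{ba}=e^{x_{ab}}-1,\qquad g_{ab}=-\frac{w_a}{w_b}\bigl(e^{x_{ab}}-1\bigr).
\]
By \eqref{eq:L}, $|x_{ab}|\le2\ell\theta B/\epsilon\le1/4$, so all these $g$ lie in $[-1/2,1/2]$. Define
\[
e_i(a)=1+\sum_{b\in\A}p_{ib}\,\one(u_i<w_a\wedge w_b)\,g_{ab},\qquad Z=\prod_{i\in I}e_i(c_i)>0 .
\]
The array $w_bg_{ab}$ is antisymmetric. Hence
\[
\sum_{a\in\A}k_{ia}\one(u_i<w_a)\{e_i(a)-1\}
=\frac{\sum_{a,b}k_{ia}k_{ib}\one(u_i<w_a\wedge w_b)\,w_bg_{ab}}{\sum_bw_bk_{ib}}=0 .
\]
By \eqref{eq:joint}, under $\E_\Pi$ and given $(\mu,u,\xi,I)$, the labels $c_i$ with $i\in I$ are independent, with
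probabilities proportional to $k_{ia}\one(u_i<w_a)$ on $\A$. Therefore $\E_\Pi(Z\mid\mu,u)=1$. With $f=\nu/\Pi$ and
$\bar f=\E_\Pi(f\mid\mu,u)$, Jensen's inequality gives
\begin{equation}\label{eq:DV}
\E_\nu[\log Z]-\J(\nu)=\E_\nu[\log(Z\bar f/f)]\le\log\E_\Pi[Z\bar f]=0 .
\end{equation}

We now bound $\log Z$ from below. Let $c_i=a\in\A$. Under $\E_\nu$, given $(\mu,c,\xi)$, the variable $u_i$ is uniform
on $(0,w_a)$. By concavity of the logarithm,
\[
\E_\nu[\log e_i(a)\mid\mu,c,\xi]\ge\sum_bp_{ib}\,\frac{w_a\wedge w_b}{w_a}\log(1+g_{ab}).
\]
If $w_b\le w_a$, the coefficient of $p_{ib}$ is exactly $\theta(X_b-X_a)$. If $w_b>w_a$, put $y=\theta(X_a-X_b)$ and
$s=w_b/w_a$. Then $g_{ab}\ge-y-sy^2$ and $g_{ab}^2\le2y^2$, so
\[
\log(1+g_{ab})\ge g_{ab}-g_{ab}^2\ge-y-3sy^2\ge\theta(X_b-X_a)-\frac{12\theta^2\ell^2B}{w_a}.
\]
Since $12\theta\ell^2B=\epsilon$, summing over $i\in I$ gives
\[
\E_\nu[\log Z\mid\mu,c,\xi]\ge\theta\,\Xi-\theta\epsilon\sum_{a\in\A}\frac{n_a}{w_a}.
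\]
For $w\sim\mathrm{Gamma}(j,1)$, the mean of $j\one(w>\epsilon)/w$ is at most $2$ if $j\ge2$, and at most
$1+\log(1/\epsilon)$ if $j=1$. Both bounds are at most $2\ell=\delta/\epsilon$. Taking expectations and using
\eqref{eq:DV} proves the lemma.
\end{proof}

Let $\mathcal F$ record the partition, the atoms of the active components and the observations allocated to each of
them. It determines $I$, the $n_a$ and the $k_{ia}$. Given $\mathcal F$, the active weights are independent, with densities
$q_a(w)\propto w^{n_a-1}e^{-w}$ on $(\epsilon,B)$. This includes the unoccupied components, for which $n_a=0$.

\begin{lemma}\label{lem:field}
There is a function $X\in[-L,1]^{\A}$ of $(\mu,\xi,I)$ such that
\[
\E[\Xi\mid\mathcal F]\ge\E\Bigl[(1-\delta)N-(1+\delta)r^\circ-\frac2B\sum_{a\in\A}w_a\Bigm|\mathcal F\Bigr]
-\epsilon L\sum_{a\in\A}q_a(\epsilon).
\]
\end{lemma}

\begin{proof}
All expectations are conditional on $\mathcal F$. Write $k_i=(k_{ia})_{a\in\A}$ and $p_i=(p_{ia})_{a\in\A}$. Define the
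convex function
\[
V(w)=\sum_aw_a-\sum_{i\in I}\log(k_i\cdot w),\qquad w\in\mathbb R^{\A},
\]
with $V=+\infty$ unless every $k_i\cdot w$ is positive. Note that $\partial_aV(w)=1-\bar n_a/w_a$. Let
$\gamma=\delta/(12\ell B^2)$, and let $v=v(w,\xi)$ minimize
\begin{equation}\label{eq:prog}
\xi\cdot v+\delta\,V(w+v/\delta)+\frac\gamma2|v|^2
\quad\text{subject to}\quad-w_a\log\frac B{w_a}\le v_a\le w_a\Bigl(1-\frac{w_a}B\Bigr).
\end{equation}
The objective is lower semicontinuous, strongly convex and finite at the feasible point $0$. So the minimizer exists and
is unique. Set $X_a=v_a/w_a\in[-L,1]$. This depends on the allocations only through $I$.

Let $S_-$ and $S_+$ be the sets of coordinates at the lower and upper bounds, and let $S$ contain the others. The gradient
\[
s=\xi+\nabla V(w+v/\delta)+\gamma v
\]
is nonnegative on $S_-$, nonpositive on $S_+$ and zero on $S$. In particular $s_av_a\le0$ for every $a$.

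\emph{Step 1: derivatives of $v$.} The map $v$ is locally Lipschitz on $(0,B)^{\A}\times(0,\infty)^{\A}$. To see this,
rescale the box to the unit cube. Near a given parameter and its minimizer, the objective is smooth and uniformly strongly
convex. Its minimizer over the intersection of the cube with a small ball is then Lipschitz in the parameter. For nearby
parameters it lies in the interior of the ball, so it is the global minimizer by convexity.

A locally Lipschitz function has zero gradient almost everywhere on its zero set. On each of the finitely many sets where
$(S_-,S_+,S)$ is constant, we may therefore differentiate the binding constraints and the equations $s_S=0$ almost
everywhere. For $a\notin S$, the only nonzero derivative of $v_a$ is
\[
\partial_{w_a}v_a=1+X_a\quad(a\in S_-),\qquad\partial_{w_a}v_a=1-2w_a/B\quad(a\in S_+).
\]
Let $Q=\nabla^2V(w+v/\delta)$, with principal submatrix $Q_S$. Then
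\begin{equation}\label{eq:der}
\partial_{w_S}v_S=-(Q_S/\delta+\gamma\,\mathrm{Id})^{-1}Q_S,\qquad
\partial_{\xi_S}v_S=-(Q_S/\delta+\gamma\,\mathrm{Id})^{-1}.
\end{equation}
The first matrix is symmetric with eigenvalues in $[-\delta,0]$. Thus $\partial_{w_a}v_a\in[-\delta,0]$ for $a\in S$, and
every $\partial_{w_a}v_a$ is bounded when $w\in(\epsilon,B)^{\A}$.

\emph{Step 2: integration by parts.} The density of $(w_a,\xi_a)$ is proportional to $w_a^{n_a}e^{-(1+\xi_a)w_a}$. We have
$v_a\to0$ as $w_a\uparrow B$, and $v_a\ge-\epsilon L$ at $w_a=\epsilon$. Integration by parts in $w_a$ gives
\[
\E\bigl[\partial_{w_a}v_a+v_a(n_a/w_a-1-\xi_a)\bigr]\le\epsilon L\,q_a(\epsilon).
\]
Since $\Xi=-\nabla V(w)\cdot v-\sum_av_a(n_a/w_a-1)$, it follows that
\begin{equation}\label{eq:ibp}
\E[\Xi]\ge\E[\Psi]-\epsilon L\sum_aq_a(\epsilon),\qquad
\Psi:=\sum_a\partial_{w_a}v_a-\{\xi+\nabla V(w)\}\cdot v .
\end{equation}
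Put $\zeta_i=k_i\cdot(w+v/\delta)/(k_i\cdot w)>0$ and
\[
\Gamma=\{\nabla V(w+v/\delta)-\nabla V(w)\}\cdot v=\delta\sum_{i\in I}\frac{(\zeta_i-1)^2}{\zeta_i}.
\]
Then $-\{\xi+\nabla V(w)\}\cdot v=-\sum_as_av_a+\gamma|v|^2+\Gamma$. The left side is integrable and every term on the right
is nonnegative, so each term is integrable. By Step 1,
\begin{equation}\label{eq:psi}
\Psi\ge N-(1+\delta)|S|-\frac2B\sum_aw_a+\Gamma+\sum_{a\in S_-}(w_as_a-1)\log\frac B{w_a}.
\end{equation}

\emph{Step 3: lack of memory.} We show that the last sum in \eqref{eq:psi} has nonnegative mean. Fix $a$, $w$ and
$(\xi_b)_{b\ne a}$, and consider \eqref{eq:prog} with $v_a$ held at its lower bound. If this problem has no point of finite
value, then $a$ never belongs to $S_-$. Otherwise its minimizer $v^*$ does not depend on $\xi_a$. Put
$t_a=-\partial_aV(w+v^*/\delta)-\gamma v^*_a$. By the optimality conditions, $a\in S_-$ exactly when $\xi_a\ge t_a$, and then
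$s_a=\xi_a-t_a$. As $\xi_a$ is exponential with rate $w_a$, the mean of
\[
\{w_a(\xi_a-t_a)-1\}\,\one(\xi_a\ge t_a)
\]
is $0$ if $t_a\ge0$, and $w_a|t_a|$ if $t_a<0$.

\emph{Step 4: few coordinates are free.} Let $W=\operatorname{diag}(w)$ and
\[
M=W(Q/\delta+\gamma\,\mathrm{Id})W=\frac1\delta\sum_{i\in I}\zeta_i^{-2}p_ip_i^\top+\gamma W^2 .
\]
Let $j$ be the number of $i\in I$ with $1/\zeta_i>3+1/\delta$. Each of them contributes at least
$\delta(1/\zeta_i-2)\ge1+\delta$ to $\Gamma$, so $\Gamma\ge(1+\delta)j$. Their contribution to $M$ has rank at most $j$. Because
$(3+1/\delta)^2\le2/\delta^2$, the rest of $M$ is at most $2\delta^{-3}R^\top R+\gamma B^2\mathrm{Id}$ in the semidefinite order.
Therefore $M$ has at most $j+r^\circ$ eigenvalues above
\[
\lambda:=2\delta^{-3}\tau+\gamma B^2=\frac{5\delta}{12\ell}.
\]
By interlacing, the same holds for the principal submatrix $M_S$. Hence
\[
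|S|\le j+r^\circ+\lambda\tr(M_S^{-1}).
\]
By Step 1, $\tr(M_S^{-1})=-\sum_{a\in\A}w_a^{-2}\partial_{\xi_a}v_a$, and $v_a$ is nonincreasing in $\xi_a$. Given $w$, the density
of $\xi_a$ is at most $w_a$, and $v_a$ ranges over an interval of length at most $2\ell w_a$. Integrating the $a$th term in
$\xi_a$ gives $\E\tr(M_S^{-1})\le2\ell N$. Since $2\ell\lambda(1+\delta)\le\delta$, we obtain
\[
\E\bigl[(1+\delta)|S|-\Gamma\bigr]\le(1+\delta)\E[r^\circ]+\delta N .
\]
Together with \eqref{eq:ibp}, \eqref{eq:psi} and Step 3, this proves the lemma.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:one}]
We average Lemma~\ref{lem:field} over $\mathcal F$ given $\rho$. For an occupied component, $\epsilon q_a(\epsilon)$ times its
probability of being active equals $\epsilon^{n_a}e^{-\epsilon}/(n_a-1)!\le\epsilon$. For the unoccupied components,
$\epsilon q_a(\epsilon)$ times the expected number that are active equals $\alpha e^{-\epsilon}$. So
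\[
\E\Bigl[\epsilon\sum_{a\in\A}q_a(\epsilon)\Bigm|\rho\Bigr]\le\epsilon H+\alpha .
\]
Components with $w_a\ge B$ have $2w_a/B\ge1$, and therefore
\[
(1-\delta)N-\frac2B\sum_{a\in\A}w_a\ge(1-\delta)\,\#\{a:w_a>\epsilon\}-\frac{2\mu(\Theta)}B .
\]
Each occupied weight exceeds $\epsilon$ with probability at least $1-\epsilon$, and $\E[\mu(\Theta)\mid\rho]=n+\alpha$. The right side
thus has conditional mean at least $(1-\delta-\epsilon)H-2h$.

By Markov's inequality, $\mu(\Theta)\le n(n+\alpha)$ with probability at least $1-1/n$. On this event the normalized active weights
are at least $\epsilon/\{n(n+\alpha)\}\ge e^{-3\ell}$. Then $R$ consists of rows of a matrix allowed in Definition~\ref{def:res}, so
$r^\circ\le r_\delta$. Since always $r^\circ\le n$,
\begin{equation}\label{eq:rcirc}
\E[r^\circ\mid\rho]\le r_\delta+1 .
\end{equation}

Combine these bounds with Lemma~\ref{lem:test} and use $\epsilon(L+1)\le\delta$. This gives
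\[
(1-3\delta)\E_\nu[H]\le(1+\delta)(r_\delta+1)+\alpha(\ell+\log2\ell)+2h+\frac{\Lambda_\delta\J(\nu)}{8h}.
\]
The inequality is trivial for $h>n$, so it holds for all $h\ge1$. For $h=1+\frac14\sqrt{\Lambda_\delta\J(\nu)}$, the last two terms sum
to at most $2+\sqrt{\Lambda_\delta\J(\nu)}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Write $\nu_t=\nu_0\mathsf P^t$ and $D_t=D(\nu_t)$. Part (b) needs a bound on the entropy lost in a single late iteration.

\begin{lemma}\label{lem:late}
If the start is a fixed partition and $t\ge4(D_0+2)^2$, then $D_t-D_{t+1}\le30(D_0+\log t)^2/t$.
\end{lemma}

\begin{proof}
Let $f_t=\nu_t/\Pi=\mathsf P^tf_0$. Then $0\le f_t\le e^{D_0}$ and $\|f_0\|_{L^2(\Pi)}=e^{D_0/2}$. Fix a function $g$ with $|g|\le1$.
As $\mathsf P$ is self-adjoint with spectrum in $[0,1]$, for integers $s\ge1$ we have
\[
\langle f_s,g\rangle_\Pi=F(s):=\sum_jb_j\lambda_j^s,\qquad\lambda_j\in(0,1],\qquad\sum_j|b_j|\le e^{D_0/2}.
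\]
The function $F$ is analytic and bounded by $e^{D_0/2}$ on the right half-plane, and bounded by $1$ at the positive integers. By
Cauchy's estimate, its $j$th Taylor coefficient at $t$ is at most $e^{D_0/2}t^{-j}$ in modulus. Let $p$ be its Taylor polynomial at $t$
of degree $m=\lceil D_0\rceil+1$. Then $|F-p|\le e^{D_0/2}2^{-m}\le1$ on $[t/2,3t/2]$, and $|F(t+1)-p(t+1)|\le1/t$.

Let $\|p\|$ be the supremum norm on $[t/2,3t/2]$. The classical Markov and Bernstein inequalities state that, on this interval,
\[
|p'(s)|\le\frac{2m^2}t\|p\|,\qquad|p'(s)|\le\frac{m\|p\|}{\sqrt{t^2/4-(s-t)^2}}.
\]
We have $|p|\le2$ at the integers of the interval, and $t\ge4m^2$. The first inequality gives $\|p\|\le2+\|p\|/2$, so $\|p\|\le4$. The
second then gives $|p'|\le10m/t$ on $[t,t+1]$. Taking the supremum over $g$ yields $\|f_t-f_{t+1}\|_{L^1(\Pi)}\le11m/t$.

Finally, let $\varphi(x)=x\log x$. On $[0,e^{D_0}]$, the function $\varphi(x\vee t^{-2})$ has Lipschitz constant at most $1+D_0+2\log t$
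and differs from $\varphi$ by at most $2t^{-2}\log t$. Hence
\[
D_t-D_{t+1}\le\frac{11m(1+D_0+2\log t)}t+\frac{4\log t}{t^2}.
\]
The claim follows from $\log t>2$ and $m\le D_0+2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By \eqref{eq:J}, $\sum_{t<T}\J(\nu_t)\le D_0-D_T\le D_0$. Apply Proposition~\ref{prop:one} to each $\nu_t$ and average. Concavity of the
square root gives (a). For (b), combine Proposition~\ref{prop:one}, \eqref{eq:J} and Lemma~\ref{lem:late}.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:other}}

The first claim follows from $\J(\Pi)=0$. A $\Pi$-invariant move cannot increase $D$, so the telescoping above still applies when such
moves are inserted.

For the marginal sampler, let $\mathsf P_i$ be the update of observation $i$ and $\bar{\mathsf P}=n^{-1}\sum_i\mathsf P_i$. At stationarity
the labels are independent given $(\mu,u)$. Subadditivity of entropy for product measures (Boucheron et al., 2013, Theorem 4.10) gives the
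first inequality in
\begin{align*}
\J(\nu)&\le\sum_i\Ent(f\mid\mu,u,c_{-i})\le\sum_i\Ent(f\mid\rho_{-i})\\
&=\sum_i\{D(\nu)-D(\nu\mathsf P_i)\}\le n\{D(\nu)-D(\nu\bar{\mathsf P})\}.
\end{align*}
The second inequality holds because $c_{-i}$ determines $\rho_{-i}$, and the last because $D$ is convex. The average of $\J$ over the first
$nT$ states is therefore at most $D_0/T$, and Proposition~\ref{prop:one} applies as before.\qed

\subsection{Proof of Proposition~\ref{prop:tight}}

(a) Split $\Theta$ into sets $A_1,\dots,A_q$ of positive measure with $P_0(A_q)\ge1-1/n$, and let $k_i=\one_{A_{\min(i,q)}}$. These functions
span a space of dimension $q$. Under the posterior, the first $q-1$ observations are singletons. The remaining ones, at least $n/2$ in number,
follow a Chinese restaurant process with parameter $\alpha P_0(A_q)$. They form $(1+o(1))\alpha\log n$ blocks on average.

(b) We use a triangularity argument as in Diaconis et al.\ (2008). Let $\mathsf P^\circ f=\E_\Pi[\E_\Pi(f\mid\mu)\mid\rho]$. This operator is
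self-adjoint, and $\langle f,\mathsf Pf\rangle_\Pi\ge\langle f,\mathsf P^\circ f\rangle_\Pi$ by Jensen's inequality. For a function $g$ on
partitions of $[j]$, let $f(\rho)$ be the average of $g$ over the partitions that $\rho$ induces on ordered $j$-tuples of distinct indices.
Such functions $f$ form a space $\mathcal U_j$, and these spaces increase with $j$.

When $k_i\equiv1$, the value $\mathsf P^\circ f(\rho)$ is the mean of $g$ on the next $j$ customers of the Chinese restaurant process. Each new
customer either copies a uniformly chosen earlier one or opens a block. With probability
\[
\lambda_j=\prod_{i=0}^{j-1}\frac{n-i}{n+\alpha+i}\ge1-\frac{j(j+\alpha)}n,
\]
they copy $j$ distinct, uniformly chosen members of $[n]$. Otherwise they descend from fewer than $j$ distinct members, again uniformly chosen.
Thus $\mathsf P^\circ f-\lambda_jf\in\mathcal U_{j-1}$, and every eigenvalue of $\mathsf P^\circ$ on $\mathcal U_h$ is at least $\lambda_h$.

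The proportion of $h$-tuples whose members lie in distinct blocks is a nonzero element of $\mathcal U_h$ supported on $\{H\ge h\}$. The
restriction of $\mathsf P$ to this set therefore has spectral radius at least $\lambda_h$. Some row of its $T$th power then has sum at least
$\lambda_h^T$, which is at least $1/2$ for $T\le n/\{2h(h+\alpha)\}$.

(c), (d) Let $2\le q\le n$. Split $\Theta$ into a set $A_*$ of measure $p$ and sets $A_0,\dots,A_q$ of equal measure. Put
$k_i=\one_{A_i}+p^{-1/q}\one_{A_*}$ for $i\le q$, and $k_i=\one_{A_0}$ for $i>q$. The span has dimension at most $q+1$.

Under the posterior, the last $n-q$ observations follow an independent Chinese restaurant process with parameter $\alpha P_0(A_0)$. As $p\to0$,
the first $q$ observations form either one block or $q$ singletons, with odds tending to $(q-1)!\,(q+1)^q\alpha^{1-q}$. In particular the
singleton start has $D_0\le C_\alpha n\log n$ for all small $p$.

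Two of the first $q$ observations can be joined only if an instantiated atom lies in $A_*$. While they are all singletons, \eqref{eq:FG} bounds
the probability of this in one iteration by
\[
q\,p^{1-1/q}/P_0(A_1)+C_\alpha\,p\log n,
\]
which tends to zero with $p$. Taking $p$ small enough in terms of $n$ and $T$ gives (c) with $q=2$ and (d) with $q=n$.\qed

\subsection{Proof of Proposition~\ref{prop:res}}

(a) We use two facts. First, a matrix with $n$ rows, each of $\ell_1$ norm at most $2e^{-3\ell}$, has operator norm at most
$2\sqrt n\,e^{-3\ell}\le\sqrt\tau$. So it suffices to approximate each row of the allocation matrix to this accuracy by a matrix of the stated
rank. Second, for $|x|\le U$,
\begin{equation}\label{eq:taylor}
\Bigl|e^{-x}\sum_{j<m}\frac{x^j}{j!}-1\Bigr|\le e^U\Bigl(\frac{eU}m\Bigr)^m\le e^{-3\ell}
\qquad\text{if }m\ge\max(e^2U,\,U+3\ell).
\end{equation}

Scale so that $\sigma=1$. Consider the rows of the observations in one interval, and translate its center to $0$, so that $|y_i|\le\sqrt\ell$.
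Let $\phi_+$ be the smallest nonnegative atom, if there is one. For an atom $\phi_a=\phi_++d_a$ with $d_a\ge0$,
\[
k_i(\phi_a)=k_i(\phi_+)\,e^{-\phi_+d_a-d_a^2/2}\,e^{y_id_a}.
\]
If $d_a>5\sqrt\ell$, this is at most $e^{-7\ell}k_i(\phi_+)$. The weight of $\phi_+$ is at least $e^{-3\ell}$, so these atoms contribute at most
$e^{-4\ell}$ in total to each row. We replace their entries by zero.

For the other nonnegative atoms, replace $e^{y_id_a}$ by its Taylor polynomial, using \eqref{eq:taylor} with $U=5\ell$ and
$m=\lceil5e^2\ell\rceil\le38\ell$. We keep the denominators of the $p_{ia}$ unchanged. The resulting block has rank at most $m$. Treat the negative
atoms in the same way. Each row then has error at most $e^{-3\ell}+2e^{-4\ell}\le2e^{-3\ell}$, and the total rank is at most $2mJ$.

(b) Column $a$ of the allocation matrix is $\pi_aF^{-1}k(\phi_a)$, where $F$ is diagonal with entries at least one. Replacing each $k(\phi_a)$ by
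its projection on an $m$-dimensional subspace $U$ gives a matrix of rank at most $m$. The nuclear norm of the difference is at most the sum of its
column norms, hence at most $\sup_\phi\operatorname{dist}(k(\phi),U)$. Optimizing over $U$, the difference has at most $\Delta_m\sqrt{n/\tau}$
singular values above $\sqrt\tau$. Adding back the low-rank matrix increases this count by at most $m$.\qed

\subsection{Proof of Corollary~\ref{cor:normal}}

Take $\delta=1/8$. The sum in \eqref{eq:D0} equals $\sum_i\int|y_i-\phi|^2P_0(d\phi)/(2\sigma^2)$, so $D_0\le Cn\log n$. For $d=1$,
Proposition~\ref{prop:res}(a) gives $r_\delta\le C\log n$. Both claims then follow from Theorem~\ref{thm:main} and \eqref{eq:FG}. Finitely many small
values of $n$ are absorbed in $C$.

For $d\ge2$, observe that the proof of Proposition~\ref{prop:one} uses the resolution only through \eqref{eq:rcirc}. It is therefore enough to show
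that $\E[r^\circ\mid\rho]\le C\log^dn$ for every $\rho$. Given $\rho$, each occupied atom is Normal, with mean of norm at most $A\sqrt{\log n}$ and
covariance at most that of $P_0$. The unoccupied active atoms have law $P_0$ and expected number at most $\alpha/\epsilon$. By a union bound, all
active atoms have norm at most $C\sqrt{\log n}$ with probability at least $1-1/n$.

Up to row and column factors, $p_{ia}$ equals $\exp(y_i\cdot\phi_a/\sigma^2)$. On the event above, apply \eqref{eq:taylor} with $U$ and $m$ of order
$\log n$. Polynomials in $y\in\mathbb R^d$ of degree below $m$ span a space of dimension at most $m^d$, so $r^\circ\le m^d$. Off the event,
$r^\circ\le n$.\qed

\subsection{Proof of Corollary~\ref{cor:smooth}}

Take $\delta=1/8$ and $m=\lceil(n\log n)^{1/(2\beta+2)}\rceil$ in Proposition~\ref{prop:res}(b). This gives $r_\delta\le Cm$, and \eqref{eq:D0} gives
$D_0\le Cn\log n$. The upper bound follows from Theorem~\ref{thm:main}(a) and \eqref{eq:FG}. The additive term of order $\log n$ is absorbed because
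$\beta$ is fixed, so the constant $C_{\alpha,\kappa}$ also depends on $\beta$.

For the lower bound, let $M=\lceil(n/\log n)^{1/(2\beta+2)}\rceil<n/2$ and $b=M^{-\beta}/2$. Let $P_0$ be uniform on $\Theta=(0,M]$, and set
\[
k_i(\phi)=2\{1+b\cos(2\pi\lceil\phi\rceil i/n)\}.
\]
Then $1\le k_i\le3$. Approximation by constant vectors gives $\Delta_m\le M^{-\beta}\le m^{-\beta}$ for $1\le m\le M$, and $\Delta_m=0$ for $m>M$.

Put $g_j=G((j-1,j])$ and $x_i=b\sum_jg_j\cos(2\pi ji/n)$. By orthogonality, $\sum_ix_i=0$ and $\sum_ix_i^2=nb^2|g|^2/2$. For $|x|\le1/2$ we have
$x-x^2\le\log(1+x)\le x-x^2/4$. So, after dropping the factor $2^n$, the likelihood of $G$ lies between $\exp(-nb^2|g|^2/2)$ and
$\exp(-nb^2|g|^2/8)$.

A priori, $g$ is a normalized vector of $M$ independent $\mathrm{Gamma}(\alpha/M,1)$ variables. With probability at least $(c/M)^M$ they all lie in
$[1,2]$, and then $|g|^2\le2/M$. Since $nb^2\asymp M^2\log n$, the marginal likelihood is at least $\exp(-CM\log n)$. For a large constant $C'$, the
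posterior probability that $|g|^2\le C'/M$ therefore tends to one.

Given the partition, the total weight of the occupied atoms is $\mathrm{Beta}(n,\alpha)$, so it exceeds $1/2$ with probability tending to one. On that
event the Cauchy--Schwarz inequality gives $|g|^2\ge1/(4H)$. Hence $H\ge M/(4C')$ with posterior probability tending to one.\qed

\end{document}
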